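# The Projection Hestenes–Stiefel Method with Spectral Parameter Has Critical Hölder Exponent 2/5 for Convex Constrained Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Awwal, Wang, Kumam, Mohammad and Watthayu proved that their projection Hestenes–Stiefel method with spectral parameter (HSS) converges on solvable convex constrained equations with a monotone Lipschitz map. We determine how far the Lipschitz condition can be weakened. With no safeguard on its search direction, the method converges whenever the local modulus of continuity of the map is $o(t^{2/5})$. For Hölder exponents above $2/5$, it reaches residual $\varepsilon$ in a number of iterations polynomial in $1/\varepsilon$. The exponent is sharp: for every choice of parameters, there are a strongly monotone, locally $2/5$-Hölder problem on $\mathbb R^2_+$ with a unique solution and a starting point from which the iterates converge to a non-solution. We also prove convergence for a Baire-generic continuous monotone map with a prescribed feasible zero. Finally, any infinite sequence of restarts, however sparse, makes the method converge on every solvable continuous monotone problem.

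**Keywords:** conjugate gradient method; nonlinear monotone equations; projection method; Hölder continuity; global convergence

**MSC:** 65K05; 65H10; 90C56; 47H05

## 1. Introduction

We work in $\mathbb R^n$ with the Euclidean inner product and norm, and write $s_+=\max\{s,0\}$. Given a continuous map $F:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $D$, we seek a point $\hat x$ with

$$F(\hat x)=0,\qquad \hat x\in D. \tag{1}$$

Such systems arise from optimality conditions, equilibrium models and sparse signal recovery. When they contain fractional powers of the unknowns, $F$ may be monotone without being locally Lipschitz.

Many matrix-free methods for (1) use the hyperplane projection step of Solodov and Svaiter [1]. Zhang and Zhou [2] coupled this step with the spectral parameter of Barzilai and Borwein [3], and Xiao and Zhu [4] coupled it with a conjugate gradient (CG) direction. Starting from a direction of Amini et al. [5], Awwal et al. [6] constructed the HSS method, which has both a spectral term and a CG term. Their main theorem states that the iterates converge to a solution if one exists and $F$ is monotone and Lipschitz continuous.

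For other directions, the Lipschitz condition has been removed. Ibrahim et al. [7] treat pseudomonotone maps without it. Hamiss et al. [8] treat monotone maps without it, using a spectral parameter clipped to a fixed interval. General frameworks were developed by Gonçalves and Menezes [9] and by Ibrahim et al. [10], and Yoon et al. [11] study Polyak-type extragradient steps for Hölder maps. The usual route to convergence for CG projection methods is through estimates of the form

$$\langle F(x_k),d_k\rangle\le-C_1\|F(x_k)\|^2,\qquad \|d_k\|\le C_2\|F(x_k)\|, \tag{2}$$

with $C_1,C_2>0$. For HSS, both estimates are derived in [6] from the Lipschitz constant. Without that constant, nothing bounds the spectral parameter from below or the CG term from above.

In this paper, we prove convergence without (2). Theorem 1 shows that HSS converges under a condition on the modulus of continuity that covers every Hölder exponent above $2/5$ and a generic continuous monotone map. It also gives an iteration bound and allows a mild loss of monotonicity. Theorem 2 needs no regularity beyond continuity. It applies to a class of directions that contains those satisfying (2), as well as HSS with arbitrarily sparse restarts. Theorem 3 shows that HSS can fail at the exponent $2/5$, so the results known for other directions under continuity alone do not extend to it.

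The failure resembles the jamming of CG methods described by Powell [12], and restarting is the classical remedy. Following the normalized direction over a block of iterations is an idea of Gilbert and Nocedal [13]. Here the block is controlled by comparing the rotation of the direction with the distance travelled by the iterates.

Section 2 contains the algorithm and the convergence theorems, Section 3 the counterexample, and Section 4 the conclusions.

## 2. The HSS Algorithm for Monotone Equations and Its Convergence Analysis

**Definition 1.** *The map $F$ is called*

*(i) monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$, and strongly monotone if $F-\mu I$ is monotone for some $\mu>0$;*

*(ii) locally $\nu$-Hölder if on each ball there is a constant $H$ with $\|F(x)-F(y)\|\le H\|x-y\|^\nu$.*

**Definition 2.** *For continuous $F$, a closed ball $B$ and $t\geq 0$, let*

$$\omega_B(t)=\max\{\|F(x)-F(y)\|:x,y\in B,\ \|x-y\|\le t\},\qquad \Omega_B(t)=t+\omega_B(t).$$

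*For $0<t\le1$, let*

$$\Gamma_B(t)=\sup_{t\le s\le1}\frac{\Omega_B(s)^2}{s},\qquad E_B(t)=\frac{\Omega_B(t)^3\,\Gamma_B(t)}{t}.$$

We omit $B$ when it is fixed. The function $\Omega$ is strictly increasing and tends to zero with $t$. Dividing a segment into equal pieces gives

$$\Omega(s)\le(1+s/t)\,\Omega(t)\quad(s\ge0),\qquad \frac{\Omega(s)}{s}\le\frac{2\Omega(t)}{t}\quad(s\ge t). \tag{3}$$

Since $\Omega(t)\ge t$ and $\Gamma(t)\ge1$, we also have $E(t)\ge\Omega(t)^2$.

We recall the method of [6], with stopping tolerance zero. Here $P_D$ is the projection onto $D$ and $F_k=F(x_k)$.

**Algorithm 1 (HSS).** Choose $x_0\in D$, $0<\kappa\le1$, $a>0$, $r\ge1$ and $\sigma,\varrho\in(0,1)$. For $k=0,1,\dots$:

**Step 1.** Stop if $F_k=0$.

**Step 2.** If $k=0$, put $v_0=1$ and $d_0=-F_0$. Otherwise put $s_{k-1}=w_k-x_{k-1}$, $\gamma_{k-1}=F(w_k)-F_{k-1}+as_{k-1}$ and

$$d_k=-v_kF_k+\beta_kd_{k-1},\qquad v_k=\frac{\|s_{k-1}\|^2}{\langle\gamma_{k-1},s_{k-1}\rangle},$$

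$$\beta_k=\left(\frac{\langle F_k,d_{k-1}\rangle}{\|d_{k-1}\|^2}-\frac{\|\gamma_{k-1}\|^2\langle F_k,d_{k-1}\rangle}{\langle\gamma_{k-1},d_{k-1}\rangle^2}\right)_+ .$$

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{\kappa,\kappa\varrho,\kappa\varrho^2,\dots\}$ with

$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|d_k\|^2\|F(x_k+\alpha d_k)\|^{1/r}. \tag{4}$$

**Step 4.** Put $w_{k+1}=x_k+\alpha_kd_k$. Stop if $w_{k+1}$ solves (1). Otherwise put

$$x_{k+1}=P_D\left[x_k-\frac{\langle F(w_{k+1}),x_k-w_{k+1}\rangle}{\|F(w_{k+1})\|^2}F(w_{k+1})\right]. \tag{5}$$

**Remark 1.** *Formula (5) is undefined if $w_{k+1}$ is a zero of $F$ outside $D$. We let Step 3 reject such trial points. This changes no run on which the original method is defined. Below, statements about iteration $k$ refer to completed iterations, and limits refer to runs that do not stop.*

**Assumption 1.** *The map $F$ is continuous, and*

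*(i) the solution set $S$ of (1) is nonempty;*

*(ii) $\langle F(x),x-\hat x\rangle\ge0$ for all $x\in\mathbb R^n$ and $\hat x\in S$;*

*(iii) for some $b\in[0,a)$, $\langle F(x)-F(y),x-y\rangle\ge-b\|x-y\|^2$ for all $x,y$.*

Every monotone map satisfies (ii), and (iii) with $b=0$. Assumption 1 is in force in Lemmas 1–5. We use the notation

$$e_k=-\frac{F_k}{\|F_k\|},\quad u_k=\frac{d_k}{\|d_k\|},\quad c_k=\langle e_k,u_k\rangle,\quad \lambda_k=\alpha_k\|d_k\|,\quad \Delta_k=\|x_{k+1}-x_k\|.$$

The triangle inequality gives

$$\|e_i-e_j\|\le 2\|F_i-F_j\|/\|F_i\|. \tag{6}$$

The first lemma puts the search direction in geometric form.

**Lemma 1.** *We have $0<v_{k+1}\le1/(a-b)$ and*

$$d_{k+1}=v_{k+1}\|F_{k+1}\|(e_{k+1}+m_ku_k),\qquad m_k=v_{k+1}\ell_k^2\langle e_{k+1},u_k\rangle_+, \tag{7}$$

*where $0\le\ell_k\le\|F(w_{k+1})-F_k\|/\lambda_k$. In particular, the inequality*

$$\langle F_k,d_k\rangle\le-\eta\,v_k\|F_k\|^2 \tag{8}$$

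*holds for all $k$ with $\eta=1$.*

**Proof of Lemma 1.** Assumption 1(iii) gives $\langle\gamma_k,s_k\rangle\ge(a-b)\|s_k\|^2$, which bounds $v_{k+1}$. The component of $\gamma_k$ along $u_k$ is $\lambda_k/v_{k+1}$. Its orthogonal component is that of $F(w_{k+1})-F_k$; call its length $\lambda_k\ell_k$. Then $\|\gamma_k\|^2/\langle\gamma_k,u_k\rangle^2=1+v_{k+1}^2\ell_k^2$, so

$$\beta_{k+1}d_k=v_{k+1}^2\ell_k^2\langle-F_{k+1},u_k\rangle_+u_k .$$

This is (7). Inequality (8) follows because $m_k\langle e_{k+1},u_k\rangle\ge0$. □

The bound on $v_{k+1}$ and Lemmas 2–4 hold for any directions that satisfy (8) with a fixed $\eta>0$. We will use this in Theorem 2.

**Lemma 2.** *Step 3 ends after finitely many trials.*

**Proof of Lemma 2.** As $\alpha\to0$, the left side of (4) tends to $-\langle F_k,d_k\rangle>0$, the right side tends to zero, and $F(x_k+\alpha d_k)\to F_k\ne0$. □

**Lemma 3.** *For each $\hat x\in S$, the sequence $\{\|x_k-\hat x\|\}$ is nonincreasing. There is a constant $\bar\lambda\ge1$ with $\sum_k\lambda_k^4\le\bar\lambda^4$. Moreover,*

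$$\Delta_k\le\lambda_k,\qquad \Delta_k\le\lambda_k\frac{c_k\|F_k\|+b\lambda_k}{\|F(w_{k+1})\|}. \tag{9}$$

**Proof of Lemma 3.** Write $w=w_{k+1}$. By (4) and Assumption 1(iii),

$$\sigma\lambda_k\|F(w)\|^{1/r}\le-\langle F(w),u_k\rangle\le c_k\|F_k\|+b\lambda_k. \tag{10}$$

The vector subtracted from $x_k$ in (5) has length $\delta_k=-\lambda_k\langle F(w),u_k\rangle/\|F(w)\|$. Since $P_D$ is nonexpansive and $x_k\in D$, we have $\Delta_k\le\delta_k$, which gives (9).

By Assumption 1(ii), $\langle F(w),x_k-\hat x\rangle\ge\delta_k\|F(w)\|$. Expanding the square as in [1] yields

$$\|x_{k+1}-\hat x\|^2\le\|x_k-\hat x\|^2-\delta_k^2 .$$

Thus $\{x_k\}$ and $\{F_k\}$ are bounded. If $\lambda_k\le1$, then $w$ lies in a fixed ball. If $\lambda_k>1$, then (10) gives $\sigma\|F(w)\|^{1/r}\le\|F_k\|+b$. Hence $\|F(w)\|\le M$ for a constant $M\ge1$. By (10), $\delta_k\ge\sigma\lambda_k^2/M$, and therefore $\sum_k\lambda_k^4\le(M\|x_0-\hat x\|/\sigma)^2$. □

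Fix $\hat x\in S$. From now on, $B$ is the ball with centre $\hat x$ and radius $\|x_0-\hat x\|+\bar\lambda/\varrho$. It contains $x_k+su_k$ for $0\le s\le\lambda_k/\varrho$. Constants may depend on the problem, $x_0$ and the parameters, but not on $k$ or the target accuracy.

**Lemma 4.** *There is a constant $C\ge2$ such that*

*(i) if $\alpha_k<\kappa$, then $c_k\|F_k\|\le C\,\Omega(\lambda_k)$;*

*(ii) if $\alpha_k=\kappa$ and $k\ge1$, then $\lambda_k\ge\|F_k\|\lambda_{k-1}/(C\,\Omega(\lambda_{k-1}))$.*

**Proof of Lemma 4.** In case (i), the point $y=x_k+\varrho^{-1}\lambda_ku_k$ was rejected. Whether it violated (4) or was a zero of $F$, it satisfies $-\langle F(y),u_k\rangle\le\sigma\varrho^{-1}\lambda_k\|F(y)\|^{1/r}$. Hence

$$c_k\|F_k\|\le\Omega(\lambda_k/\varrho)+\sigma\varrho^{-1}\lambda_k\max_B\|F\|^{1/r},$$

and (3) gives (i).

In case (ii), (8) gives $\lambda_k\ge\kappa\eta v_k\|F_k\|$. Also,

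$$\frac1{v_k}\le a+\frac{\|F(w_k)-F_{k-1}\|}{\lambda_{k-1}}\le(1+a)\frac{\Omega(\lambda_{k-1})}{\lambda_{k-1}}.$$

These two bounds give (ii). □

The next lemma replaces the estimates (2). It concerns the directions of Algorithm 1.

**Lemma 5.** *There is a constant $c_*\in(0,1]$ with the following property. Let $\varepsilon,t\in(0,1]$ satisfy $E(t)\le c_*\varepsilon^3$. If $\|F_k\|\ge\varepsilon$ for $0\le k\le N$, then $\lambda_k\ge t$ for $0\le k\le N$.*

**Proof of Lemma 5.** Put

$$Q=\sqrt{\frac{8}{a-b}},\qquad c_*=\min\left\{\kappa^2,\ \frac1{16C^2},\ \frac1{4\bar\lambda Q^2C^3(8+2bQ)}\right\},\qquad h=\frac{C\,\Omega(t)}{\varepsilon}.$$

From $\Omega(t)^2\le E(t)$ we get $h\le1/4$ and $t\le\kappa\varepsilon$.

We first show that, for $k\le N$,

$$c_0,\dots,c_k\ge h\quad\Longrightarrow\quad\lambda_0,\dots,\lambda_k\ge t. \tag{11}$$

Use induction on $j\le k$. If $\alpha_j<\kappa$, Lemma 4(i) gives $\Omega(\lambda_j)\ge\Omega(t)$, so $\lambda_j\ge t$. If $j=0$ and $\alpha_0=\kappa$, then $\lambda_0\ge\kappa\varepsilon\ge t$. If $j\ge1$ and $\alpha_j=\kappa$, then Lemma 4(ii), $\lambda_{j-1}\ge t$ and (3) give $\lambda_j\ge t/(2h)\ge t$. This proves (11).

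It remains to exclude a first index $p\le N$ with $c_p<h$. Suppose that it exists. Then $p\ge1$ because $c_0=1$, and $\lambda_i\ge t$ for $i<p$ by (11). Put $q_i=\langle e_p,u_i\rangle$, so that $q_p<h$. We prove by downward induction on $j$ that

$$\|x_j-x_p\|\le t\quad\text{and}\quad q_j<h\qquad(j=p,p-1,\dots,0). \tag{12}$$

The case $j=p$ is clear. Assume (12) for $j+1,\dots,p$, and let $j\le i<p$. By (6), $\|e_{i+1}-e_p\|\le h$.

*Rotation of the direction.* Let $n_i=\|e_{i+1}+m_iu_i\|$. Since $m_i\langle e_{i+1},u_i\rangle\ge0$, we have $m_i\le n_i\le m_i+1$. By (7), $n_iq_{i+1}=\langle e_p,e_{i+1}\rangle+m_iq_i$. Therefore

$$m_i(q_{i+1}-q_i)=\langle e_p,e_{i+1}\rangle-(n_i-m_i)q_{i+1}\ge1-2h\ge\tfrac12 .$$

Thus $m_i>0$ and $q_i<q_{i+1}<h$. The positivity of $m_i$ implies $\langle e_{i+1},u_i\rangle>0$. This number differs from $q_i$ by at most $h$, so

$$0<\langle e_{i+1},u_i\rangle\le2h,\qquad q_i>-h. \tag{13}$$

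Lemma 1 now gives $m_i\le2h\,\Omega(\lambda_i)^2/((a-b)\lambda_i^2)$. Summing $q_{i+1}-q_i\ge1/(2m_i)$ and using $q_p-q_j\le2h$, we obtain

$$\sum_{i=j}^{p-1}\frac{\lambda_i^2}{\Omega(\lambda_i)^2}\le Q^2h^2. \tag{14}$$

*Length of the trial steps.* For $1\le s\le\bar\lambda$, (3) gives $\Omega(s)^2/s\le4\bar\lambda\,\Omega(1)^2$. Hence $\Omega(s)^2/s\le4\bar\lambda\Gamma(t)$ on all of $[t,\bar\lambda]$, and (14) yields

$$\mu:=\frac ht\sum_{i=j}^{p-1}\lambda_i\le4\bar\lambda Q^2\frac{h^3\Gamma(t)}t=4\bar\lambda Q^2C^3\frac{E(t)}{\varepsilon^3}\le\frac1{8+2bQ}. \tag{15}$$

By (3), $\Omega(\lambda_i)\le2\lambda_i\Omega(t)/t\le\mu\varepsilon\le\varepsilon/2$. It follows that $\|F(w_{i+1})\|\ge\|F_i\|/2$. From (14) we also get $\lambda_i\le Qh\,\Omega(\lambda_i)\le Qh\varepsilon$.

*Distance travelled.* By (13), (6) and (3),

$$c_i\le2h+\|e_i-e_{i+1}\|\le2h+h(1+\Delta_i/t).$$

Substituting these bounds in (9) gives

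$$\Delta_i\le2\lambda_i(c_i+bQh)\le\frac{2h\lambda_i}{t}\big((3+bQ)t+\Delta_i\big).$$

So $Z=\sum_{i=j}^{p-1}\Delta_i$ satisfies $Z\le2\mu((3+bQ)t+Z)$, and (15) implies $Z\le t$. This completes the induction.

For $j=0$, (12) and (6) give $1=c_0\le q_0+\|e_0-e_p\|<2h$, a contradiction. □

**Theorem 1.** *Suppose that Assumption 1 holds and that, for every closed ball $B'$,*

$$\liminf_{t\to0}E_{B'}(t)=0. \tag{16}$$

*Then Algorithm 1 has the following properties.*

*(i) Given $\varepsilon\in(0,1]$, let $t\in(0,1]$ be any number with $E_B(t)\le c_*\varepsilon^3$. Within $(\bar\lambda/t)^4+1$ iterations, the method stops at a solution or reaches $\|F_k\|<\varepsilon$.*

*(ii) The method stops at a solution of (1), or $\{x_k\}$ converges to one.*

**Proof of Theorem 1.** A suitable $t$ exists by (16). If iterations $0,\dots,N$ are completed with $\|F_k\|\ge\varepsilon$, then Lemmas 3 and 5 give $(N+1)t^4\le\bar\lambda^4$. This proves (i).

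If the run is infinite, (i) gives $\liminf\|F_k\|=0$. The bounded sequence $\{x_k\}\subset D$ then has a cluster point $\bar x\in S$. By Lemma 3, $\|x_k-\bar x\|$ is nonincreasing, so it tends to zero. □

**Corollary 1.** *Under Assumption 1, the conclusions of Theorem 1 hold if on every ball*

$$\omega(t)=o(t^{2/5})\qquad\text{or}\qquad\liminf_{t\to0}\omega(t)/\sqrt t=0.$$

*In particular, they hold for locally $\nu$-Hölder maps with $\nu>2/5$. For $2/5<\nu\le1/2$, the iteration bound is $O(\varepsilon^{-12/(5\nu-2)})$.*

**Proof of Corollary 1.** In the first case, $\Omega(s)\le Hs^{2/5}$ on $(0,1]$ for some $H$. So $\Gamma(t)\le H^2t^{-1/5}$ and $E(t)\le H^2(\Omega(t)/t^{2/5})^3\to0$. In the second case, (3) gives $\Gamma(t)\le2\Omega(1)\Omega(t)/t$, so $E(t)\le2\Omega(1)(\Omega(t)^2/t)^2$, which has lower limit zero. Finally, if $\Omega(s)\le Hs^\nu$ on $(0,1]$ with $\nu\le1/2$, then $E(t)\le H^5t^{5\nu-2}$. We take $t=(c_*\varepsilon^3/H^5)^{1/(5\nu-2)}$. □

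Condition (16) is needed only along a sequence of scales. This gives a generic convergence result of the kind studied in [14].

**Corollary 2.** *Fix $\hat x\in D$. Let $\mathcal M$ be the completely metrizable space of continuous monotone maps that vanish at $\hat x$, with the topology of uniform convergence on balls. For every $F$ in a dense $G_\delta$ subset of $\mathcal M$, the conclusions of Theorem 1 hold for all starting points and parameters.*

**Proof of Corollary 2.** Let $B_j$ be the closed ball of radius $j$ about the origin. Let $O_j$ consist of the maps in $\mathcal M$ with $\omega_{B_j}(t)<\sqrt t/j$ for some $t\in(0,1/j)$. This set is open and contains every smooth member of $\mathcal M$. Smooth members are dense: convolve $F$ with a nonnegative mollifier and subtract the value at $\hat x$. By Baire's theorem, $\bigcap_jO_j$ is dense. Its members satisfy the second condition of Corollary 1. □

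We now drop (16) and consider more general directions.

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $\eta\in(0,1]$. For $k\ge1$, replace the direction in Step 2 by any $d_k=g_k+\beta_kd_{k-1}$ such that*

$$-\langle F_k,g_k\rangle\ge\eta\max\{\|F_k\|\|g_k\|,\ v_k\|F_k\|^2\},\qquad\beta_k\ge0,\qquad\beta_k\langle F_k,d_{k-1}\rangle\le0. \tag{17}$$

*If the run is infinite and $\limsup c_k>0$, then $\{x_k\}$ converges to a solution of (1). This applies in particular if $\beta_k=0$ for infinitely many $k$.*

**Proof of Theorem 2.** Condition (17) implies (8), so Lemmas 2–4 apply. As in Theorem 1, it suffices to rule out $\|F_k\|\ge\varepsilon>0$ for all $k$.

Suppose that this bound holds. Choose $\xi\in(0,\eta/3]$ with $c_j\ge2\xi$ for infinitely many $j$, and $t>0$ with $C\,\Omega(2t)<\xi\varepsilon$. Since $\lambda_k\to0$, we can fix $j$ with $c_j\ge2\xi$ and $\lambda_k\le t$ for all $k\ge j$. Lemma 4 then gives

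$$c_k\ge\xi\ \Rightarrow\ \alpha_k=\kappa\quad(k\ge j),\qquad\qquad \alpha_k=\kappa\ \Rightarrow\ \lambda_k\ge2\lambda_{k-1}\quad(k>j). \tag{18}$$

We claim that $\langle e_j,u_k\rangle\ge2\xi$ and $\alpha_k=\kappa$ for all $k\ge j$. This holds for $k=j$. If it holds up to $k$, then (9) and (18) give

$$\|x_{k+1}-x_j\|\le\sum_{i=j}^k\lambda_i\le2\lambda_k\le2t .$$

Hence $\|e_{k+1}-e_j\|<\xi$ by (6). By (17),

$$\langle e_j,d_{k+1}\rangle\ge(\eta-\xi)\|g_{k+1}\|+2\xi\beta_{k+1}\|d_k\|\ge2\xi\|d_{k+1}\|.$$

It follows that $c_{k+1}\ge\xi$, so $\alpha_{k+1}=\kappa$, and the claim is proved. By (18), $\lambda_k\to\infty$, a contradiction.

The last assertion holds because $\beta_k=0$ implies $c_k\ge\eta$. □

**Remark 2.** *By Lemma 1, HSS satisfies (17) with $g_k=-v_kF_k$ and $\eta=1$. Setting $\beta_k=0$ on any infinite set of indices therefore gives convergence on every solvable continuous monotone problem. The parameter $v_k$ need not be clipped, and the other $\beta_k$ need not be bounded. Directions satisfying (2) are also covered: take $g_k=d_k$, $\beta_k=0$ and $\eta=\min\{1,C_1/C_2,C_1(a-b)\}$.*

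## 3. A Counterexample at the Critical Exponent

We now construct a problem on which Algorithm 1 fails. The parameters $\kappa,a,r,\sigma,\varrho$ are arbitrary and fixed, and $\nu=2/5$.

We use the Poincaré–Miranda theorem [15]: a continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $j$, its $j$th component is nonpositive on one of the two faces orthogonal to the $j$th axis and nonnegative on the other. Building orbits from such sign conditions is a standard device in dynamical systems; see [16].

### 3.1. The Test Problem

Write points of the plane as $y=(t,z)$, and let

$$D=\{(t,z):t+z\ge0,\ t-z\le1\},\qquad x(t)=(t,-t).$$

The set $D$ is congruent to $\mathbb R^2_+$. Choose constants

$$P_-=a+1,\qquad P_+=P_-\sqrt{8/\varrho},\qquad \chi=\min\{1,\varrho^{-1/4}-1\},\qquad A>(16P_+/\nu^3)^{1/5}.$$

Let $\psi$ be a smooth function that equals $1$ on $[-3,3]$ and vanishes outside $[-4,4]$. Put $G(t,z)=0$ for $t\le0$, and define

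$$G(t,z)=A\,\psi(z/t)\,(\nu zt^{\nu-1},\,-t^\nu)\qquad(t>0),$$

$$V(t,z)=t_+^\nu\,(1,0)+z_+^\nu\,(0,1)-(-2t-z)_+^\nu\,(2,1).$$

**Lemma 6.** *For all sufficiently large $K$, the map $G+KV$ is monotone and $\nu$-Hölder on $\mathbb R^2$.*

The proof is in Appendix A. Fix such a $K$ with $K\chi^\nu\ge2A$, and let

$$\tilde F(y)=(1,0)+y+G(y)+KV(y).$$

We next place a zero in $D$. For small $\epsilon>0$, the point $\hat x=\epsilon(-1,2)$ is interior to $D$. The vector $g=-\tilde F(\hat x)$ tends to $(-1,0)$ as $\epsilon\to0$, so we can fix $\epsilon$ with $\langle g,\hat x\rangle>0$. Set

$$\bar F(y)=\tilde F(y)+\left(\frac{2\langle g,y\rangle}{\langle g,\hat x\rangle}-1\right)_+g .$$

The added term is monotone and Lipschitz, and it vanishes near the origin. Thus $\bar F$ is strongly monotone and locally $\nu$-Hölder, and $\bar F(\hat x)=0$. For small $t>0$ and $-2t\le z\le3t$,

$$\bar F(t,z)=\big(1+t+Kt^\nu+\nu Azt^{\nu-1},\ \ z-At^\nu+Kz_+^\nu\big). \tag{19}$$

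Consider an iteration that starts at $x(t)$, has a positive multiple of $U$ as its direction, and tests the point $w$, where

$$U=(\theta,1),\qquad\theta=\varphi At^\nu,\qquad w=x(t)+hU,$$

$$-\tfrac14\le\varphi\le\tfrac34,\qquad\varrho^{3/4}t\le h\le t+\big((P_+-P_-)t/K\big)^{1/\nu}. \tag{20}$$

All asymptotic relations below are for $t\to0$ and are uniform in the other variables. The symbol $\sim$ means that the ratio tends to one.

**Lemma 7.** *For the map $\bar F$ and small $t$, the line search accepts $w$ and rejects every point $x(t)+sU$ with $s\ge h/\varrho$. Formula (5) produces a point $x(T)$ with*

$$t-T\sim\tfrac12(1-\varphi)At^\nu h. \tag{21}$$

*For both $y=w$ and $y=x(T)$,*

$$\bar F(y)=\big(1+o(1),\,-At^\nu+o(t^\nu)\big),\qquad-\langle\bar F(y),U\rangle\sim(1-\varphi)At^\nu. \tag{22}$$

**Proof of Lemma 7.** We have $w=(t+h\theta,h-t)$ and $K(h-t)_+^\nu=O(t)$. So (19) gives (22) at $w$. At this point, (4) reads

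$$-\langle\bar F(w),U\rangle\ge\sigma h\|U\|^2\|\bar F(w)\|^{1/r},$$

which holds because the right side is $O(t)$.

At $y=x(t)+(1+\chi)tU$, formula (19) gives

$$\langle\bar F(y),U\rangle=(\varphi A-A+K\chi^\nu+o(1))\,t^\nu>0 .$$

By monotonicity, $\langle\bar F(x(t)+sU),U\rangle>0$ for all $s\ge(1+\chi)t$. These points violate (4), and $h/\varrho\ge(1+\chi)t$.

The point projected in (5) is $x(t)-\delta\bar F(w)$, where $\delta=-h\langle\bar F(w),U\rangle/\|\bar F(w)\|^2>0$. It is close to the origin and its coordinates have negative sum. Its projection onto $D$ is therefore $x(T)$ with $t-T=\frac\delta2\langle\bar F(w),(1,-1)\rangle$. This proves (21). In particular $T\sim t$, and (19) gives (22) at $x(T)$. □

We also need the next direction. Let $f$ be the value of the map at the current iterate. It will equal $\bar F(x(t))$ except in the first iteration. Put $U^\perp=(1,-\theta)$, $f^+=\bar F(x(T))$ and

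$$\gamma=\bar F(w)-f+ahU,\qquad v=\frac{h\|U\|^2}{\langle\gamma,U\rangle},\qquad\tau=\frac{\langle\gamma,U^\perp\rangle^2}{\langle\gamma,U\rangle^2}.$$

Since $\langle f^+,U\rangle<0$, Step 2 produces the direction $-vf^+-\tau\langle f^+,U\rangle U/\|U\|^2$. Write it as $\Lambda(\Theta,1)$. Taking its second component and its inner product with $U^\perp$ gives

$$\Lambda=-vf_2^+-\tau\frac{\langle f^+,U\rangle}{\|U\|^2},\qquad\Theta=\theta-\frac{v\langle f^+,U^\perp\rangle}{\Lambda}. \tag{23}$$

The next value of $\varphi$ is $\Phi=\Theta/(AT^\nu)$.

### 3.2. Construction of the Iterates

A *state* is a triple $X=(t,\varphi,P)$ with $t>0$ small, $0\le\varphi\le1/2$ and $P_-\le P\le P_+$. It represents the iteration above with

$$f=\bar F(x(t)),\qquad h=h(X)=t+\big((P-P_-)t/K\big)^{1/\nu}.$$

For $X'=(t',\varphi',P')$, we write $X\to X'$ if

$$T(X)=t',\qquad\Phi(X)=\varphi',\qquad\kappa\varrho^i\Lambda(X)=h(X')\ \text{ for some integer }i\ge1. \tag{24}$$

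By Lemma 7, the iteration represented by $X$ is then followed by the one represented by $X'$. Indeed, the last condition makes the point $w$ of $X'$ a trial point, and all earlier trial points are rejected.

**Lemma 8.** *There is an infinite chain of states $X_1\to X_2\to\cdots$ in which $t_k$ decreases to zero.*

**Proof of Lemma 8.** *One iteration.* For a state, $h=t+O(t^{5/2})$ and $(t+h\theta)^\nu-t^\nu=\nu t^\nu\theta+O(t^{3\nu})$. By (19),

$$\bar F(w)-f=\big(\nu At^\nu+O(t^{2\nu}),\ \ (P-a)t-\nu At^\nu\theta+O(t^{3\nu})\big).$$

The two terms $\nu At^\nu\theta$ cancel in the inner product with $U$. Since $3\nu>1$,

$$\langle\gamma,U\rangle\sim Pt,\qquad\langle\gamma,U^\perp\rangle\sim\nu At^\nu,\qquad v\sim\frac1P,\qquad\tau\sim\frac{\nu^2A^2}{P^2}t^{2\nu-2}.$$

We now use $2-3\nu=2\nu$, which holds exactly for $\nu=2/5$. From (22) and (23),

$$\Lambda\sim\frac{\nu^2A^3(1-\varphi)}{P^2}\,t^{-2\nu},\qquad\theta-\Theta\sim\frac{P\,t^{2\nu}}{\nu^2A^3(1-\varphi)}. \tag{25}$$

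Together with (21), this gives

$$\Phi-\varphi=\varphi\big((t/T)^\nu-1\big)-\frac{\theta-\Theta}{AT^\nu}=t^\nu\left(\frac{\nu A\varphi(1-\varphi)}2-\frac{P}{\nu^2A^4(1-\varphi)}+o(1)\right).$$

Recall that $\nu^3A^5>16P_+$. So there is a small $t_*>0$ such that, on states with $t\le t_*$, the functions $T,\Phi,\Lambda$ are continuous and

$$\tfrac t2<T\le t-\tfrac A8t^{1+\nu},\qquad\Phi<0\ \text{ if }\varphi=0,\qquad\Phi>\tfrac12\ \text{ if }\varphi=\tfrac12 . \tag{26}$$

*Predecessors.* We show that, after decreasing $t_*$, each state $X'$ with $t'\le t_*/2$ has a predecessor in the box $[t',2t']\times[0,\frac12]\times[P_-,P_+]$.

Put $L=\nu^2A^3(t')^{-2\nu}/(4P_-^2)$. On this box, $(1-\varphi)(t/t')^{-2\nu}\in[2^{-9/5},1]$. For small $t_*$, (25) therefore gives

$$L\,(P_-/P)^2\le\Lambda\le8L\,(P_-/P)^2 .$$

Thus $\Lambda\ge L$ when $P=P_-$, and $\Lambda\le\varrho L$ when $P=P_+$. Choose an integer $i$ with $h(X')/(\kappa\varrho^i)\in[\varrho L,L]$. Since $h(X')/L\to0$, we have $i\ge1$ for small $t_*$. By these bounds and (26), the Poincaré–Miranda theorem applies to

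$$X\mapsto\big(T(X)-t',\ \Phi(X)-\varphi',\ \kappa\varrho^i\Lambda(X)-h(X')\big).$$

Any zero of this map is a predecessor of $X'$.

*Passage to the limit.* For each $N\ge1$, start from a state with first coordinate $2^{-N}t_*$, and take predecessors until that coordinate exceeds $t_*/2$. By (26), this takes finitely many steps, and at least $N$. Number the resulting chain forwards as $X_1^N\to X_2^N\to\cdots$.

For fixed $k$, the first coordinate of $X_k^N$ lies in $[2^{-k}t_*,t_*]$. So these states lie in a compact set, and the corresponding integers in (24) are bounded. A diagonal subsequence and continuity give an infinite chain. By (26), $t_k$ decreases to zero. □

It remains to reach this chain from an initial direction of the form $d_0=-F(x_0)$.

**Theorem 3.** *For every $n\ge2$ and every choice of the parameters of Algorithm 1, there exist a strongly monotone, locally $2/5$-Hölder map $F:\mathbb R^n\to\mathbb R^n$ and a point $x_0\in D=\mathbb R^n_+$ with the following properties. Problem (1) has a unique solution, the algorithm never stops, $\{x_k\}$ converges, and $\|F(x_k)\|\to1$.*

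**Proof of Theorem 3.** We first work with the planar set $D$ of Section 3.1. Take the chain of Lemma 8. By discarding initial states, we may make $t_1$ as small as we wish.

*The first iteration.* Choose an integer $j\ge1$ with $R_1:=t_1/(\kappa\varrho^j)\in[3/\varrho,3/\varrho^2]$. For a constant $\xi\in(0,1/4]$ to be fixed shortly, consider the box

$$(t,\varphi,H)\in[t_1,(1+\xi)t_1]\times[\varphi_1-\xi,\varphi_1+\xi]\times[\varrho^{3/4},1].$$

Put

$$h=Ht,\qquad R=\frac h{\kappa\varrho^j}=HR_1\frac t{t_1}\in[3,6/\varrho^2],\qquad f=-RU .$$

Then (20) holds. The direction $-f$ with stepsize $\kappa\varrho^j$ leads from $x(t)$ to $w$.

Now $\langle\gamma,U\rangle\sim R$ and $\langle\gamma,U^\perp\rangle\sim1$, so $v=O(t)$ and $\tau\sim R^{-2}$. By (21)–(23),

$$T\sim t,\qquad\Lambda\sim(1-\varphi)At^\nu/R^2,\qquad\theta-\Theta=O(t^{1-\nu})=o(t^\nu),\qquad\Phi=\varphi+o(1).$$

Let $L'=(1-\varphi_1)At_1^\nu/R_1^2$. Then

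$$\frac{\Lambda H^2}{L'}\sim\frac{1-\varphi}{1-\varphi_1}\left(\frac t{t_1}\right)^{\nu-2}.$$

Fix $\xi$, depending only on $\varrho$, so small that $\varrho^{1/4}\le\Lambda H^2/L'\le\varrho^{-1/4}$ on the box for all small $t_1$. Then $\Lambda\le\varrho^{-1/4}L'$ when $H=1$, and $\Lambda\ge\varrho^{-5/4}L'$ when $H=\varrho^{3/4}$. Choose an integer $i$ for which $h(X_1)/(\kappa\varrho^i)$ lies between these two bounds. Since $h(X_1)/L'=O(t_1^{1-\nu})$, we have $i\ge1$.

For small $t_1$, the function $T-t_1$ has opposite signs on the two $t$-faces, and $\Phi-\varphi_1$ has opposite signs on the two $\varphi$-faces. The Poincaré–Miranda theorem gives a point of the box at which (24) holds with $X'=X_1$. Denote the corresponding quantities by $t_0,h_0,U_0,R$. For $k\geq1$, let $U_k$ be the vector $U$ of the state $X_k$. Put $x_k=x(t_k)$ for all $k\ge0$.

*The value at the starting point.* Let

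$$g_0=-RU_0-\bar F(x_0)=(-1,-R)+o(1),\qquad\delta_0=\min\{t_0-t_1,h_0\}>0,$$

and define

$$F(y)=\bar F(y)+\left(1+\frac{\langle g_0,y-x_0\rangle}{\delta_0}\right)_+g_0 .$$

The added term is monotone and Lipschitz, and $F(x_0)=-RU_0$.

Since $R\ge3$, for small $t_1$ we have $\langle g_0,(-1,1)\rangle\le-1$ and $\langle g_0,U_k\rangle\le-1$ for all $k\ge0$. Consequently,

$$\langle g_0,x_k+sU_k-x_0\rangle\le-(t_0-t_k)-s\qquad(s\ge0).$$

So $F=\bar F$ at $x_k+sU_k$ whenever $k\ge1$ and $s\ge0$, or $k=0$ and $s\ge h_0$. These points include all later iterates and all trial points. Also,

$$\langle g_0,\hat x-x_0\rangle=\epsilon(1-2R)+o(1)\le-\delta_0,$$

so $F(\hat x)=0$. This zero is unique by strong monotonicity.

By Lemma 7, (24) and induction, Algorithm 1 applied to $F$ from $x_0$ generates exactly the points $x_k$. By (22), it never stops. Moreover, $x_k\to0$ and $F(x_k)\to(1,0)$.

The algorithm commutes with rigid motions, so we may move $D$ onto $\mathbb R^2_+$. For $n>2$, let $F$ act as the identity in the remaining coordinates, and start these at zero. □

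Theorems 1 and 3 give an exact criterion for a wide class of moduli.

**Corollary 3.** *Let $n\ge2$, and fix the parameters. Let $\omega_0:(0,1]\to(0,\infty)$ be nondecreasing with $\omega_0(0+)=0$, and suppose that $\omega_0(t)/\sqrt t$ is monotone. Consider all solvable problems (1) with a monotone map satisfying $\omega_B(t)=O(\omega_0(t))$ on every ball. Algorithm 1 stops at or converges to a solution of every such problem, from every feasible starting point, if and only if*

$$\liminf_{t\to0}\frac{\omega_0(t)}{t^{2/5}}=0 .$$

*In particular, for $0<\nu\le1$, it does so for all locally $\nu$-Hölder monotone maps if and only if $\nu>2/5$.*

**Proof of Corollary 3.** If the lower limit is positive, the class contains the problem of Theorem 3. Suppose that it is zero. If $\omega_0(t)/\sqrt t$ is nondecreasing, then $\omega_B(t)=O(\sqrt t)$ and Corollary 1 applies. If it is nonincreasing, then $\Omega\le H\omega_0$ on $(0,1]$ for some $H$. Hence $E(t)\le H^5\omega_0(t)^5/t^2$, and Theorem 1 applies. □

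## 4. Conclusions

In the convergence theorem of [6], Lipschitz continuity can be replaced by a local modulus of continuity $o(t^{2/5})$, but not by $O(t^{2/5})$, even for strongly monotone maps. The method also converges for a generic continuous monotone map with a prescribed feasible zero. Any infinite sequence of restarts removes the need for regularity beyond continuity.

The counterexample uses an active constraint and a specially chosen starting point. We have not determined whether $2/5$ is also critical for $D=\mathbb R^n$, and we do not claim that the exponent in the iteration bound is optimal.

## Appendix A. Properties of the Test Map

**Proof of Lemma 6.** The map $V$ is $\nu$-Hölder because $s\mapsto s_+^\nu$ is. The map $G$ is smooth away from the origin and positively homogeneous of degree $\nu$. Hence $\|G(y)\|\le C'\|y\|^\nu$ and $\|G'(y)\|\le C'\|y\|^{\nu-1}$ for a constant $C'$. If $\|y-y'\|\ge\|y\|/2$, the first bound gives the Hölder estimate. Otherwise, integrate the second bound along the segment from $y$ to $y'$.

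The map $V$ is the gradient of the convex function

$$\frac{t_+^{1+\nu}+z_+^{1+\nu}+(-2t-z)_+^{1+\nu}}{1+\nu}.$$

We check that the symmetric part of $G'+KV'$ is positive semidefinite off the lines $t=0$, $z=0$ and $z=-2t$.

- If $t<0$ or $|z|>4t$, then $G'=0$ and $V'\succeq0$.
- If $|z|<3t$, the symmetric part of $G'$ is $\operatorname{diag}(\nu(\nu-1)Azt^{\nu-2},0)$, while $V'\succeq\operatorname{diag}(\nu t^{\nu-1},0)$. So $K\ge3A$ suffices.
- If $3t\le|z|\le4t$, then $V'\succeq\nu(4t)^{\nu-1}\big(\operatorname{diag}(1,0)+pp^T\big)$, where $p=(0,1)^T$ for $z>0$ and $p=(2,1)^T$ for $z<0$. The matrix in parentheses is positive definite, and $\|G'\|\le C't^{\nu-1}$. So a sufficiently large $K$, independent of the point, suffices.

The map $G+KV$ is continuous. It is therefore monotone along every segment that meets the three lines in finitely many points. Every segment is a limit of such segments, so the map is monotone on $\mathbb R^2$. □

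## References

1. Solodov, M.V.; Svaiter, B.F. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*; Springer: Boston, MA, USA, 1998; pp. 355–369.
2. Zhang, L.; Zhou, W. Spectral gradient projection method for solving nonlinear monotone equations. *J. Comput. Appl. Math.* **2006**, *196*, 478–484.
3. Barzilai, J.; Borwein, J.M. Two-point step size gradient methods. *IMA J. Numer. Anal.* **1988**, *8*, 141–148.
4. Xiao, Y.; Zhu, H. A conjugate gradient method to solve convex constrained monotone equations with applications in compressive sensing. *J. Math. Anal. Appl.* **2013**, *405*, 310–319.
5. Amini, K.; Faramarzi, P.; Pirfalah, N. A modified Hestenes–Stiefel conjugate gradient method with an optimal property. *Optim. Methods Softw.* **2019**, *34*, 770–782.
6. Awwal, A.M.; Wang, L.; Kumam, P.; Mohammad, H.; Watthayu, W. A projection Hestenes–Stiefel method with spectral parameter for nonlinear monotone equations and signal processing. *Math. Comput. Appl.* **2020**, *25*, 27.
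7. Ibrahim, A.H.; Kumam, P.; Abubakar, A.B.; Abubakar, J. A derivative-free projection method for nonlinear equations with non-Lipschitz operator: Application to LASSO problem. *Math. Methods Appl. Sci.* **2023**, *46*.
8. Hamiss, K.; Alshahrani, M.; Syed, M.N. Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. *arXiv* **2026**, arXiv:2605.15570.
9. Gonçalves, M.L.N.; Menezes, T.C. A framework for convex-constrained monotone nonlinear equations and its special cases. Preprint, Optimization Online, 2021.
10. Ibrahim, A.H.; Alshahrani, M.; Al-Homidan, S. A unified derivative-free projection framework for convex-constrained nonlinear equations. *J. Optim. Theory Appl.* *208*, Article 11.
11. Yoon, T.; Choudhury, S.; Greenberg, E.; Loizou, N. Polyak-type extragradient methods for monotone root-finding problems. *arXiv* **2026**, arXiv:2609.26581.
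12. Powell, M.J.D. Restart procedures for the conjugate gradient method. *Math. Program.* **1977**, *12*, 241–254.
13. Gilbert, J.C.; Nocedal, J. Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* **1992**, *2*, 21–42.
14. Reich, S.; Zaslavski, A.J. *Genericity in Nonlinear Analysis*; Springer: New York, NY, USA, 2014.
15. Kulpa, W. The Poincaré–Miranda theorem. *Am. Math. Mon.* **1997**, *104*, 545–550.
16. Zgliczyński, P.; Gidea, M. Covering relations for multidimensional dynamical systems. *J. Differ. Equ.* **2004**, *202*, 32–58.
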